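# Technical Note:

Claude

*Autonomous unpublished manuscript*

## When a Minimum Cut Solves Joint Capacity and Cost Efficiency Investment in the Warehouse Problem

### Abstract

Al-Gwaiz, Chao and Romeijn solved the deterministic warehouse problem with independent capacity expansion projects, and a special case of the problem with cost efficiency projects. We study a joint model in which each project may both add capacity and lower the production cost, and projects are linked by prerequisites and rebates. We identify a regularity condition on the prices, the costs and a bound on total savings under which one minimum cut solves this model. The condition holds for every instance of both earlier models. In particular, their cost efficiency problem with arbitrary selling prices, which was left open, is solvable in strongly polynomial time. The condition is sharp: for every fixed set of rational data that violates it, the joint problem with prerequisites is strongly NP-hard. If projects lower the holding cost instead of the production cost, one minimum cut suffices without the condition.

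## 1 Introduction

The warehouse problem, posed by Cahn [5], asks how a firm with limited storage should time its production and sales when future costs and prices are known. Bellman [4] and Charnes and Cooper [6] showed that it has a simple optimal policy, in which a sale empties the warehouse and production fills it. Al-Gwaiz, Chao and Romeijn [1] added investment decisions. Their main theorem selects and schedules $N$ independent capacity expansion projects over $T$ periods in time $\mathcal O(NT)$. They also treat $M$ projects that lower the production cost, in time $\mathcal O(MT)$, provided that no selling price is below the initial cost. They leave three problems open:

- (i) the cost efficiency problem with arbitrary prices, for which they report an $\mathcal O(M^2T^2)$ algorithm that finds a local optimum;
- (ii) projects that change capacity and cost at the same time;
- (iii) projects whose costs depend on one another.

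In this note we solve (i), and we determine the complexity of a joint model that contains (ii) and two forms of (iii), namely prerequisites with time lags and rebates on groups of projects. We call the price and cost data, together with a bound on total savings, a *market*, and we divide markets into *regular* and *irregular* ones by a polynomial time test.

In a regular market, one minimum cut solves the joint problem (Theorem 4). Both models of [1] have regular markets, so this result extends their main theorem. For problem (i) it gives a global optimum in time $\mathcal O(M^2T^2)$, or $(MT)^{1+o(1)}$ for polynomially bounded integer data (Corollary 5). In every fixed irregular market with rational data, the joint problem is strongly NP-hard (Theorem 6). That proof uses prerequisites. When the market is part of the input and base costs may fluctuate, even independent cost efficiency projects are hard to schedule (Proposition 7). Projects that add capacity and lower the *holding* cost, on the other hand, can be scheduled by one minimum cut for arbitrary prices and costs (Proposition 8).

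There is an economic reason to treat the two kinds of investment together. A lower cost makes storage more valuable, and more storage spreads a saving over more units. Two efficiency measures may also be worthless separately and yet make production profitable together. Projects therefore cannot be appraised one at a time, as they are in [1].

Later work on the warehouse problem has mainly enriched its operations. Wolsey and Yaman [18] give convex hull descriptions for variants with fixed costs, and Bansal and Günlük [3] consider bounds, fixed costs and complementarity constraints. In energy storage, Elgersma et al. [7] derive tight formulations for operation and investment, and Girard [9] studies the sizing of energy and power capacity. We know of no earlier solution to problems (i)–(iii).

Our network tools are classical. Selection and closure problems were reduced to minimum cuts by Rhys [16], Balinski [2] and Picard [14], and binary quadratic programs with nonnegative interactions by Picard and Ratliff [15]; see Hochbaum [10] for a survey. Möhring et al. [12] review the corresponding treatment of time lags and start-time dependent costs. Our contribution is the reduction of the warehouse models to this form and the exact description of the markets in which the joint problem is tractable.

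Section 2 evaluates the warehouse for fixed investments. Sections 3 and 4 treat regular and irregular markets, Section 5 treats holding costs, and Section 6 concludes.

## 2 Production and Sales Planning with Fixed Investments

At the start of period $t$ the firm sells $y_t$ units at price $p_t$. It then produces $x_t$ units at unit cost $c_t$ and ends the period with inventory $I_t$. The initial inventory and the capacities satisfy $0\le I_0\le B_1\le\dots\le B_T$. The problem is

$$
\begin{aligned}
\textbf{WH:}\quad \max\ &\sum_{t=1}^T(p_ty_t-c_tx_t)\\
\text{s.t. }\ &I_t=I_{t-1}+x_t-y_t\le B_t,\quad 0\le y_t\le I_{t-1},\quad x_t\ge0,\qquad t=1,\dots,T.
\end{aligned}
$$

Write $x^+=\max\{x,0\}$ and $p_{T+1}=0$. Define

$$
v_T=0,\qquad v_{t-1}=\max\{p_t,\min\{c_t,v_t\}\},\qquad \mu_t=(v_t-c_t)^+,\qquad t=T,\dots,1. \tag{1}
$$

Here $v_t$ is the value of a unit of inventory at the end of period $t$, and $\mu_t$ is the value of a unit of capacity in that period. Up to a change of variables, this is the dual recursion of [6] and [1].

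**Algorithm 1** (Production and Sales).

*Step 1:* Compute $v_T,\dots,v_0$ from (1).

*Step 2:* For $t=1,\dots,T$, sell all inventory if $p_t\ge\min\{c_t,v_t\}$, and otherwise sell nothing. Then fill the warehouse if $v_t>c_t$, and otherwise produce nothing.

We need two expressions for the optimal profit. The second will let us treat the initial inventory as one more project.

**Proposition 1.** *Algorithm 1 solves* **WH** *in time $\mathcal O(T)$, and the optimal profit is*

$$
I_0v_0+\sum_{t=1}^TB_t\mu_t=\sum_{t=1}^T(B_t-I_0)\mu_t+I_0\max_{1\le\theta\le T+1}\Big\{p_\theta+\sum_{t=\theta}^T\mu_t\Big\}. \tag{2}
$$

*Proof.* We show by backward induction that the optimal profit from period $t$ onward, starting with inventory $I$, is $v_{t-1}I+\sum_{i\ge t}B_i\mu_i$. This is clear for $t=T+1$. Suppose that in period $t$ the firm keeps $r\in[0,I]$ units and raises the inventory to $J\in[r,B_t]$. Apart from the constant $\sum_{i>t}B_i\mu_i$, it earns

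$$p_t(I-r)-c_t(J-r)+v_tJ.$$

The maximum over $J$ is $p_t(I-r)+\min\{c_t,v_t\}r+B_t\mu_t$, and the maximum of this over $r$ is $v_{t-1}I+B_t\mu_t$. Step 2 attains both maxima. Hence Algorithm 1 is optimal and earns the left side of (2).

Now let $\bar\mu_t=\sum_{i\ge t}\mu_i$ and $\bar\lambda_t=v_{t-1}+\bar\mu_t$. Since $\min\{c_t,v_t\}+\mu_t=v_t$, we have $\bar\lambda_t=\max\{p_t+\bar\mu_t,\bar\lambda_{t+1}\}$, with $\bar\lambda_{T+1}=0$. Thus $\bar\lambda_1$ is the maximum in (2), and substituting $v_0=\bar\lambda_1-\bar\mu_1$ gives the identity. $\square$

## 3 Joint Investment Problem

The firm now has $N\ge1$ indivisible projects, each of which can be executed at most once. Executing project $n$ in period $t$ costs $g_{nt}$. From that period on, the project adds $b_n\ge0$ units of capacity and saves $k_n\ge0$ units of a resource, such as energy, per unit produced. The resource has price $a_t\ge0$ in period $t$. Let $N_b$ and $N_k$ be the numbers of projects with $b_n>0$ and with $k_n>0$.

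Let the binary variable $u_{nt}$ be 1 if project $n$ is executed in or before period $t$, and put $u_{nt}=0$ for $t\le0$. Then

$$u_{nt}\le u_{n,t+1},\qquad t=1,\dots,T-1. \tag{3}$$

With $g_{n,T+1}=0$, the amount spent on project $n$ is $\sum_t(g_{nt}-g_{n,t+1})u_{nt}$. From now on $B_t$ and $c_t$ denote the base values, before investment. A schedule $u$ changes them to

$$
B_t(u)=B_t+\sum_{n=1}^Nb_nu_{nt},\qquad c_t(u)=c_t-a_tK_t(u),\qquad\text{where }K_t(u)=\sum_{n=1}^Nk_nu_{nt}.
$$

Projects may depend on one another in two ways. A *prerequisite* $(n,m,d)$, with integer lag $d\ge0$, requires that project $m$ be executed only if project $n$ is executed at least $d$ periods earlier:

$$u_{mt}\le u_{n,t-d},\qquad t=1,\dots,T. \tag{4}$$

A *rebate* $(S_j,\rho_j)$ lowers the investment bill by $\rho_j\ge0$ if $u_{nt}=1$ for every pair $(n,t)$ in the nonempty set $S_j$. An example is a discount for completing several projects by given dates. Let $D$ be $\sum_j|S_j|$ plus $T$ times the number of prerequisites.

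Problem **WH-J** is to choose a schedule satisfying (3) and (4), together with production and sales, so as to maximize operating profit plus rebates minus project costs. The capacity expansion problem of [1] is the case $N_k=D=0$. Their cost efficiency problem is the case $N_b=D=0$, $a_t\equiv1$, $c_t\equiv c_0$.

A *market* is a tuple $(p,c,a,\bar K)$ with $\bar K\ge0$. An instance belongs to this market if it has the data $p,c,a$ and satisfies $\sum_nk_n\le\bar K$. For a single instance one can take $\bar K=\sum_nk_n$. Let $V_t(K)$ be the value of $v_t$ in (1) when every $c_i$ is replaced by $c_i-a_iK$, and let $\pi_t=V_t(\bar K)$. Each $V_t$ is continuous, piecewise linear and non-increasing. We call the market **regular** if

$$
V_t(K)\le\max\{\pi_t,\ c_t-a_tK\}\qquad\text{for all } t=1,\dots,T\text{ and }K\in[0,\bar K], \tag{5}
$$

and **irregular** otherwise. In words, whenever production is strictly profitable, further savings in later periods do not reduce the value of the units produced.

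Condition (5) can be tested in time $\mathcal O(T^3)$. Both sides are formed by taking maxima and minima of the $\mathcal O(T)$ affine functions $0$, $p_i$, $\pi_i$ and $c_i-a_iK$, so both are affine between consecutive crossing points of these functions. It is therefore enough to run (1) at $0$, at $\bar K$ and at the $\mathcal O(T^2)$ crossing points between them.

Two classes of markets need no test. First, every market with $\bar K=0$ is regular. Second, a market with $a_t\equiv1$ is regular if

$$c_{t+1}\le\max\{c_t,p_{t+1}\},\qquad t=1,\dots,T-1. \tag{6}$$

Indeed, $V_T\equiv0$, and for $t<T$ we have $p_{t+1}\le\pi_t$ and

$$V_t(K)\le\max\{p_{t+1},c_{t+1}-K\}\le\max\{p_{t+1},c_t-K\}.$$

Condition (6) covers non-increasing base costs with arbitrary prices. It is a relaxation of the familiar lot sizing assumption that there is no speculative motive for holding inventory.

Let $v_t(u)$ and $\mu_t(u)$ be given by (1) for the costs $c_t(u)$. In a regular market, the value of capacity in a period does not depend on later investments.

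**Lemma 2.** *In a regular market, $\mu_t(u)=(\pi_t-c_t+a_tK_t(u))^+$ for every schedule $u$ and period $t$.*

*Proof.* By (1), $v_t$ is a non-decreasing function of $c_{t+1},\dots,c_T$ and depends on no other costs. For $i>t$ we have $K_t(u)\le K_i(u)\le\bar K$. Together with (5), this gives

$$\pi_t\le v_t(u)\le V_t(K_t(u))\le\max\{\pi_t,c_t(u)\}.$$

Hence $\max\{v_t(u),c_t(u)\}=\max\{\pi_t,c_t(u)\}$. Subtracting $c_t(u)$ proves the claim. $\square$

We next account for the initial inventory, which can affect the optimal investment. For example, let $T=3$, $B_t\equiv a_t\equiv1$, $c_t\equiv5$ and $p=(0,0,10)$. A project that costs 1 and saves 4 per unit should be executed if $I_0=0$, but not if $I_0=1$. By (2), selling the initial inventory in period $\theta$ acts like an expansion by $I_0$ units that earns $I_0p_\theta$. We therefore add a project $0$, also subject to (3), with $b_0=I_0$, $k_0=0$ and $g_{0t}=-I_0p_t$.

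Divide the warehouse into layers indexed by $L=\{*,0\}\cup\{n:b_n>0\}$. The base layer $*$ has size $\beta_{*t}=B_t-I_0\ge0$, and the layer of project $n$ has size $\beta_{nt}=b_n$. We represent the positive part in Lemma 2 by a *separate* binary variable $s_{\ell t}$ for each layer, which keeps the objective quadratic. With a variable $z_j$ for each rebate, we obtain

$$
\begin{aligned}
\textbf{WH-Q:}\quad\max\ &\sum_{t=1}^T\sum_{\ell\in L}\beta_{\ell t}s_{\ell t}\Big(\pi_t-c_t+a_t\sum_{n=1}^Nk_nu_{nt}\Big)-\sum_{n=0}^N\sum_{t=1}^T(g_{nt}-g_{n,t+1})u_{nt}+\sum_j\rho_jz_j\\
\text{s.t. }\ &(3),\ (4),\\
&s_{nt}\le u_{nt},\qquad n\in L\setminus\{*\},\ t=1,\dots,T,\\
&z_j\le u_{nt},\qquad (n,t)\in S_j,\ \text{all } j,\\
&u,\ s,\ z\ \text{binary}.
\end{aligned}
$$

Every product of two variables has a nonnegative coefficient, so the following classical construction [14, 15] applies.

**Lemma 3.** *Consider maximizing $\sum_i\omega_i\xi_i+\sum_{(i,j)}\omega_{ij}\xi_i\xi_j$ over binary vectors $\xi$, where all $\omega_{ij}\ge0$ and each constraint has the form $\xi_i\le\xi_j$ or $\xi_i=0$. This is a minimum cut problem in a network with a source, a sink, one node per variable, and at most one arc per variable, product and constraint.*

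*Proof.* Put $\hat\omega_i=\omega_i+\sum_j\omega_{ij}$, so that the objective equals

$$\sum_i\hat\omega_i\xi_i-\sum_{(i,j)}\omega_{ij}\xi_i(1-\xi_j).$$

Let $\Omega=\sum_i\hat\omega_i^+$. Join the source to $i$ with capacity $\hat\omega_i$ if $\hat\omega_i>0$, and join $i$ to the sink with capacity $-\hat\omega_i$ if $\hat\omega_i<0$. For each product, add an arc $(i,j)$ of capacity $\omega_{ij}$. For a constraint $\xi_i\le\xi_j$ or $\xi_i=0$, add an arc of capacity $\Omega+1$ from $i$ to $j$ or to the sink, respectively.

Identify $\xi$ with the cut that places the variables equal to 1 on the source side. If $\xi$ is feasible, the capacity of this cut is $\Omega$ minus the objective value. If $\xi$ is infeasible, the capacity exceeds $\Omega$, which is the capacity for the feasible vector $\xi=0$. $\square$

**Algorithm 2** (Joint Investment).

*Step 1:* Compute $\pi_1,\dots,\pi_T$ by running (1) with the costs $c_t-a_t\bar K$.

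*Step 2:* Find a minimum cut in the network that Lemma 3 assigns to **WH-Q**. Execute each project $n\ge1$ in the first period $t$, if there is one, for which $u_{nt}$ is on the source side.

*Step 3:* Run Algorithm 1 with the capacities $B_t(u)$ and the costs $c_t(u)$.

The following theorem is our main result.

**Theorem 4.** *Let $E=(N+N_bN_k)T+D$. In a regular market, Algorithm 2 finds an optimal solution of* **WH-J** *with one minimum cut in a network with $\mathcal O(NT+D)$ nodes and $\mathcal O(E)$ arcs. It can be implemented in strongly polynomial time $\mathcal O((NT+D)E)$. If the data are integers bounded in absolute value by a polynomial in $E$, it can be implemented in deterministic time $E^{1+o(1)}$.*

*Proof.* Fix a feasible schedule $u$ of the projects $1,\dots,N$. By (3), the variables of project 0 have the form $u_{0t}=\mathbf 1_{\{t\ge\theta\}}$ for some $\theta\in\{1,\dots,T+1\}$, and the cost term of that project contributes $I_0p_\theta$ to the objective.

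Given $u$ and $\theta$, the remaining variables of **WH-Q** can be optimized separately. Since $\rho_j\ge0$, the variables $z_j$ contribute exactly the rebates earned by $u$. By Lemma 2, the best choice of $s_{*t}$ contributes $(B_t-I_0)\mu_t(u)$, and the best choice of $s_{nt}$ contributes $b_nu_{nt}\mu_t(u)$. Apart from the rebates and the costs of projects $1,\dots,N$, the objective is therefore

$$\sum_{t=1}^T(B_t(u)-I_0)\mu_t(u)+I_0\Big(p_\theta+\sum_{t=\theta}^T\mu_t(u)\Big).$$

By Proposition 1, the maximum of this expression over $\theta$ is the optimal operating profit under $u$. Thus **WH-Q** and **WH-J** have the same optimal value and the same optimal schedules. Step 2 finds such a schedule by Lemma 3, and Step 3 finds optimal operations for it.

Problem **WH-Q** has $\mathcal O(NT+D)$ variables and constraints and at most $(N_b+2)N_kT$ products. This gives the size of the network, which can be built in time $\mathcal O(E)$. Steps 1 and 3 take time $\mathcal O(NT)$.

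A maximum flow, and hence a minimum cut, in a network with $\nu$ nodes and $e$ arcs can be found in strongly polynomial time $\mathcal O(\nu e)$ [11, 13]. For polynomially bounded integer capacities it can be found in deterministic time $e^{1+o(1)}$ [17]. Each $\pi_t$ is one of the numbers $0$, $p_i$ or $c_i-a_i\bar K$, so polynomially bounded integer data give such capacities. $\square$

When $N_k=D=0$, we may take $\bar K=0$, and **WH-Q** separates by project. Project $n$ is then executed in a period that maximizes $b_n\sum_{i\ge t}\mu_i-g_{nt}$, provided this maximum is positive. This is the $\mathcal O(NT)$ rule of [1, Theorem 2]. Taking $N_b=D=0$ instead and using (6), we settle problem (i).

**Corollary 5.** *Suppose $a_t\equiv1$ and the base costs are non-increasing, as in the cost efficiency problem of [1]. For arbitrary selling prices and initial inventory, the problem with $M$ independent cost efficiency projects can be solved to global optimality in time $\mathcal O(M^2T^2)$. For polynomially bounded integer data it can be solved in time $(MT)^{1+o(1)}$.*

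## 4 Joint Investment in Irregular Markets

If (5) fails, a later saving can reduce the value of capacity that is built early, so the two investments become substitutes. We show that one such period is enough to make the problem hard. The market, including its horizon, is fixed in the next theorem, and only the projects vary.

In both reductions below, a project is *available* only in specified periods. To enforce this, we give it a cost in every other period that exceeds any attainable operating profit. Polynomially bounded costs suffice for this purpose.

**Theorem 6.** *Fix any irregular market with rational data. Then* **WH-J**, *restricted to instances in this market, is strongly NP-hard. This holds even with no initial inventory, no base capacity, no rebates, nonnegative project costs, and prerequisites that all have lag one.*

*Proof.* We first extract some constants from the market. By continuity, there are a period $t$ and a rational $K\in[0,\bar K]$ such that

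$$V_t(K)>\max\{V_t(\bar K),\ c_t-a_tK\}.$$

Since $V_T\equiv0$, we have $t<T$. Let $K'$ be the largest point of $[K,\bar K]$ with $V_t(K')=V_t(K)$. Then $K'$ is rational, $K'<\bar K$, and $V_t$ has negative slope immediately to the right of $K'$. By piecewise linearity there is a rational $\varepsilon\in(0,\bar K-K']$ such that, for all $\kappa\in[0,\varepsilon]$,

$$V_t(K'+\kappa)-c_t+a_tK=\alpha-\gamma\kappa>0, \tag{7}$$

$$\sum_{i>t}\big(V_i(K'+\kappa)-c_i+a_i(K'+\kappa)\big)^+=A+\eta\kappa. \tag{8}$$

Here $\alpha,\gamma>0$ and $A,\eta$ are rational constants that depend only on the market.

If the total saving is $K$ in period $t$ and $K'+\kappa$ in every later period, then (7) equals $\mu_t$ and (8) equals $\sum_{i>t}\mu_i$. By Proposition 1, their sum is the optimal profit of a unit warehouse that opens empty in period $t$. This profit cannot fall when costs fall, so $\eta\ge\gamma$.

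We reduce from the problem of deciding whether a graph $G$ on $2q$ vertices, $q\ge2$, has a clique of size $q$. This problem is NP-complete, because the clique problem [8] reduces to it by adding isolated or universal vertices. Give each vertex the weight $W=4q^3$ and each edge the weight 1, and let $Z$ be the total weight. Create the following projects.

- (a) There are two free projects with $b=0$. One saves $K$ and is available in period $t$. The other saves $K'-K$ and is available in period $t+1$.
- (b) Each vertex has a capacity project with $b=1$ and $k=0$. It is available at cost $\alpha$ in period $t$ and at no cost in period $t+1$.
- (c) Each vertex and each edge has an efficiency project with $b=0$ and $k=\varepsilon w/Z$, where $w$ is its weight. It is available in period $t+1$ at cost $2q(\eta-\gamma)k$. It requires, with lag one, the capacity project of that vertex, or the capacity projects of both ends of that edge.

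The savings sum to $K'+\varepsilon\le\bar K$, so the instance belongs to the market. All its numbers have numerators and denominators bounded by a polynomial in $q$.

Executing an omitted project of type (a) or (b) at no cost preserves feasibility and cannot reduce profit. We may therefore assume that all these projects are executed. Let $S$ be the set of vertices whose capacity projects are executed in period $t$, and let $\kappa$ be the total saving from the executed projects of type (c). The capacity is zero before period $t$, equals $|S|$ in period $t$, and equals $2q$ afterwards. By (2), (7) and (8), the profit is

$$
|S|(\alpha-\gamma\kappa)+2q(A+\eta\kappa)-\alpha|S|-2q(\eta-\gamma)\kappa=2qA+\gamma\kappa(2q-|S|).
$$

For fixed $S$ it is thus optimal to execute every permitted project of type (c). Then $\kappa=\varepsilon(W|S|+e(S))/Z$, where $e(S)$ is the number of edges inside $S$. The optimal profit is $2qA+(\gamma\varepsilon/Z)\max_Sf(S)$, where

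$$f(S)=\big(W|S|+e(S)\big)(2q-|S|).$$

If $|S|\ne q$, then $|S|(2q-|S|)\le q^2-1$ and $e(S)(2q-|S|)\le2q^2\cdot2q=W$, so $f(S)\le Wq^2$. If $|S|=q$, then $f(S)=Wq^2+q\,e(S)$. Hence $\max_Sf(S)\ge Wq^2+q\binom q2$ if and only if $G$ has a clique of size $q$. $\square$

By Theorems 4 and 6, unless $\mathrm P=\mathrm{NP}$, problem **WH-J** is polynomially solvable in a given rational market **if and only if that market is regular**.

When the market is part of the input, hardness requires neither prerequisites nor capacity projects. In particular, Corollary 5 does not extend to arbitrary base costs.

**Proposition 7.** *Problem* **WH-J** *is strongly NP-hard even if $N_b=D=I_0=0$, all $B_t$, $a_t$ and $k_n$ equal 1, and prices and base costs each alternate between two values. Under the same restrictions, for every fixed $\delta\in(0,1)$, it is NP-hard to approximate the optimal gain over making no investment within a factor $T^{1-\delta}$.*

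*Proof.* Let $G$ be a graph on the vertices $1,\dots,q$, with $q\ge2$. Put $T=2q+1$ and $C=q^2+1$. Odd periods have cost $C$ and price $C+q$. Even periods have cost $C+q-1$ and price 0.

For each edge $ij$, create a project available in periods $2i$ and $2j$. For each vertex $j$, create $q-\deg(j)$ further projects available only in period $2j$. Exactly $q$ projects are then available in period $2j$, and we let each of them cost $q-j$ in that period. There are at most $q^2$ projects, so production costs always stay positive.

Suppose $n_j$ projects are executed in period $2j$. Recursion (1) gives $\mu_T(u)=0$, $v_{2j}(u)=C+q$ and $v_{2j-1}(u)=c_{2j}(u)$. Hence

$$
\mu_{2j-1}(u)+\mu_{2j}(u)=C+q-\min\{c_{2j-1}(u),c_{2j}(u)\}=q+\sum_{i<j}n_i+(n_j-q+1)^+.
$$

Summed over $j$, the middle terms give $\sum_i(q-i)n_i$, which is exactly the cost of the projects. The total profit is therefore $q^2+|\{j:n_j=q\}|$, and the profit without investment is $q^2$.

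The set $\{j:n_j=q\}$ is independent in $G$, because adjacent vertices share a project. Conversely, for any independent set we can execute all the projects available at its vertices. The optimal gain is thus the independence number of $G$. For every $\delta>0$, this number is NP-hard to approximate within a factor $q^{1-\delta}$ [19]. Since $T=2q+1$ and all data are polynomially bounded integers, both claims follow. $\square$

## 5 Holding Cost Reduction Problem

Projects that lower the holding cost are mentioned in [1] as a variant of cost efficiency projects. Let **WH-H** be the following modification of **WH-J**. Production costs remain at $c_t$, and each unit of $I_t$ incurs the holding cost $h_t(u)=h_t-a_tK_t(u)$. Capacity increments, prerequisites and rebates are as before. This problem needs no regularity condition.

**Proposition 8.** *For arbitrary prices and base costs,* **WH-H** *can be solved with one minimum cut in a network with $\mathcal O((N+T)T+D)$ nodes and $\mathcal O((N+T)(N_k+1)T+D)$ arcs.*

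*Proof.* Fix $u$ and let $H_t=\sum_{i\ge t}h_i(u)$. The total holding cost is $H_1I_0+\sum_tH_t(x_t-y_t)$. Proposition 1, applied with prices $p_t+H_t$ and costs $c_t+H_t$, shows that the optimal operating profit is linear in $(I_0,B_1(u),\dots,B_T(u))$. It therefore equals a nonnegatively weighted sum of the optimal profits of the following unit warehouses:

- one that starts full and always has capacity 1, with weight $I_0$;
- for each $\theta=1,\dots,T$, one that starts empty and has capacities $\mathbf 1_{\{t\ge\theta\}}$, with weight $B_\theta-B_{\theta-1}$, where $B_0=I_0$;
- for each project $n$, one that starts empty and has capacities $u_{nt}$, with weight $b_n$.

In each unit warehouse, let $r_t$ be the inventory left after sales and $s_t$ the closing inventory, with $s_0\in\{0,1\}$ given. The constraints are $0\le r_t\le s_{t-1}$, $r_t\le s_t$, and the capacity bound on $s_t$. Algorithm 1 gives an optimal solution in which these variables are binary. The profit is

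$$
\sum_{t=1}^T\Big(p_t(s_{t-1}-r_t)-c_t(s_t-r_t)-h_ts_t+a_t\sum_{n=1}^Nk_nu_{nt}s_t\Big).
$$

Give each unit warehouse its own binary variables, form the weighted sum of these profits, and include the project costs, prerequisites and rebates as in **WH-Q**. Maximizing over $u$ and all the other variables solves **WH-H**. Every product has a nonnegative coefficient, and every nontrivial constraint has a form allowed in Lemma 3. There are $N+T+1$ unit warehouses, each with $\mathcal O(T)$ variables and constraints and at most $N_kT$ products, which gives the stated size. $\square$

## 6 Conclusion

We have extended the capacity expansion theorem of [1] to projects that also lower production costs and are linked by prerequisites and rebates. One minimum cut solves this problem in every regular market, which includes the cost efficiency problem left open in [1]. In every other rational market the problem is strongly NP-hard.

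The restriction to nonnegative rebates is needed even when $\bar K=0$. Take $T=2$, $c_1=c_2=1$ and $p_2=2$, with one free unit expansion for each vertex of a graph. If executing two adjacent projects in period 1 incurs a surcharge of 2, the optimal gain is the independence number of the graph. Questions for further work include whether the problem in Corollary 5 can be solved in time $\mathcal O(MT)$, and which markets remain tractable when production and sales rates are bounded, in which case profit is no longer linear in capacity.

## References

[1] M. Al-Gwaiz, X. Chao, and H. E. Romeijn. Technical note: Capacity expansion and cost efficiency improvement in the warehouse problem. *Naval Research Logistics*, 2016. doi:10.1002/nav.21703.

[2] M. L. Balinski. On a selection problem. *Management Science*, 17(3):230–231, 1970.

[3] I. Bansal and O. Günlük. Warehouse problem with bounds, fixed costs and complementarity constraints. Preprint, 2023.

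[4] R. Bellman. On the theory of dynamic programming – a warehousing problem. *Management Science*, 2(3):272–275, 1956.

[5] A. S. Cahn. The warehouse problem. *Bulletin of the American Mathematical Society*, 54:1073, 1948.

[6] A. Charnes and W. W. Cooper. Generalizations of the warehousing model. *Operational Research Quarterly*, 6(4):131–172, 1955.

[7] M. B. Elgersma, G. Morales-España, K. I. Aardal, N. Helistö, J. Kiviluoma, and M. M. de Weerdt. Tight MIP formulations for optimal operation and investment of storage including reserves. arXiv:2411.17484, 2024.

[8] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[9] R. Girard. Exact value functions and sensitivities for energy storage by fast Legendre transforms. arXiv:2610.31213, 2026.

[10] D. S. Hochbaum. Selection, provisioning, shared fixed costs, maximum closure, and implications on algorithmic methods today. *Management Science*, 50(6):709–723, 2004.

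[11] V. King, S. Rao, and R. Tarjan. A faster deterministic maximum flow algorithm. *Journal of Algorithms*, 17(3):447–474, 1994.

[12] R. H. Möhring, A. S. Schulz, F. Stork, and M. Uetz. On project scheduling with irregular starting time costs. *Operations Research Letters*, 28(4):149–154, 2001.

[13] J. B. Orlin. Max flows in $O(nm)$ time, or better. In *Proceedings of STOC*, pages 765–774, 2013.

[14] J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22(11):1268–1272, 1976.

[15] J.-C. Picard and H. D. Ratliff. Minimum cuts and related problems. *Networks*, 5(4):357–370, 1975.

[16] J. M. W. Rhys. A selection problem of shared fixed costs and network flows. *Management Science*, 17(3):200–207, 1970.

[17] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In *Proceedings of FOCS*, 2023. arXiv:2309.16629.

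[18] L. A. Wolsey and H. Yaman. Convex hull results for the warehouse problem. *Discrete Optimization*, 30:108–120, 2018.

[19] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3:103–128, 2007.
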